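# Which no-trade intervals are growth optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without transaction costs, every constant rebalanced portfolio is growth optimal for some independent identically distributed (IID) market. We solve the corresponding inverse problem for two assets with proportional costs and no short sales. A no-trade interval with end-points in $(0,1)$ is growth optimal for some non-trivial IID market if and only if it lies strictly between the horse race interval and the geometric Brownian interval, in the sense of two explicit inequalities. Each such interval is optimal for exactly one binomial law, under which the log price ratio moves by $\pm\delta$, and no market with a smaller bound on its moves makes it optimal. It follows that the cube root formula for small costs is an upper bound for every cost and every distribution, and that a mixture of interval policies is universal for IID markets exactly when its support contains all these intervals. The Brownian bound extends to power utility when log returns are bounded.

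## 1 Introduction

In an IID market without costs, the growth rate of wealth is maximized by rebalancing to a constant portfolio (Kelly, 1956; Breiman, 1961). Every portfolio is optimal for some distribution, so an investor who does not know the distribution cannot discard any of them. The universal policy of Cover (1991) accordingly spreads its capital over the whole simplex. With two assets and proportional costs, constant portfolios give way to interval policies, which trade only when the portfolio leaves a no-trade interval. Iyengar (2005) obtained a universal policy for this setting by spreading capital uniformly over all intervals. This raises a question that has no content in the absence of costs: which of these intervals are ever optimal?

Earlier work starts from a distribution and looks for its interval. Taksar et al. (1988) solved the geometric Brownian market, and Gerhold et al. (2014) treated it for power utility. There the width of the interval is asymptotically proportional to the cube root of the cost (see also Janeček and Shreve, 2004). Iyengar and Cover (2000) solved the horse race market. Bayer and Veliyev (2014) solved the binomial market under the assumption that the width is an integer multiple of the price step. For general IID returns, Pitera and Stettner (2023) and Jelito and Stettner (2026) solve the Bellman equation and obtain stationary optimal policies. We know of no description of the intervals that can occur, and of no bound on their width that is uniform over distributions.

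In this paper we give the complete description for intervals with end-points in $(0,1)$ (Theorem 1). We assume that short sales are forbidden, that log returns are integrable, and that the two assets are not identical. The three solved models all turn out to be extremal. The horse race bounds the width from below and the Brownian market bounds it from above. Among markets whose log price ratio moves by at most $\delta$ in a period, the lower boundary is formed by the binomial markets with step $\delta$. Moreover, every IID market in which neither asset alone is optimal has the same optimal interval as exactly one binomial market. Along the way we solve the binomial market without the integrality assumption.

The proof rests on one observation. The derivative of the value function is harmonic for the random walk of the log price ratio, and it remains so under translation. Hence affine relations between its values at two points obey a maximum principle, whatever the distribution. Two-point arguments of this kind are used to prove gradient bounds for elliptic equations (Andrews and Xiong, 2019; see also Modica, 1985). The passage from singular control to an obstacle problem for the derivative is classical (Taksar, 1985; Dai and Yi, 2009), as is its interpretation through shadow prices (Kallsen and Muhle-Karbe, 2010).

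Section 2 sets up the model and the optimality conditions. Section 3 proves the characterization and applies it to universal investment. Section 4 extends the Brownian bound to power utility with bounded log returns, and Section 5 lists open problems.

## 2 Market model

We use the model of Iyengar (2005). At the start of period $n$ the investor holds $\mathbf h_n=(h_n(1),h_n(2))\ge 0$ dollars in the two assets. The wealth is $S_n=h_n(1)+h_n(2)$ and the portfolio is $b_n=h_n(1)/S_n$, with $S_1=1$ and $b_1=\frac12$. The investor trades to a portfolio $z_n\in[0,1]$, after which holding $i$ is multiplied by the price relative $X_n(i)$.

Trades in asset $i$ are charged at the rate $\lambda_i\in[0,1)$, where $\lambda_1+\lambda_2>0$. Put

$$c_+=\log\frac{1+\lambda_1}{1-\lambda_2},\qquad c_-=\log\frac{1-\lambda_1}{1+\lambda_2},\qquad \kappa=c_+-c_->0 .$$

A purchase of asset 1 preserves $e^{c_+}h(1)+h(2)$, and a sale preserves $e^{c_-}h(1)+h(2)$. Thus a trade from $b$ to $z$ multiplies wealth by

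$$w(b,z)=\min_{\pm}\frac{1-b+e^{c_\pm}b}{1-z+e^{c_\pm}z}. \tag{1}$$

The word *market* will always imply the following.

**Assumption 1** *The vectors $\mathbf X_n$ are IID and strictly positive, $\mathbf E|\log X(i)|<\infty$ for $i=1,2$, and $\xi=\log(X(1)/X(2))$ is not almost surely zero.*

A market is *binomial* with parameters $\delta>0$ and $\rho\in(0,1)$ if $\mathbf P(\xi=\delta)=\rho=1-\mathbf P(\xi=-\delta)$. We identify binomial markets that have the same parameters. A policy is *growth optimal* if it maximizes $\liminf_n\frac1n\mathbf E\log S_n$ over all non-anticipating policies.

Let $\mathcal I=\{\boldsymbol\alpha=[\alpha_1,\alpha_2]:0\le\alpha_1\le\alpha_2\le1\}$. The *interval policy* $\boldsymbol\alpha$ takes $z_n$ to be the point of $[\alpha_1,\alpha_2]$ nearest to $b_n$. Its wealth is denoted by $S_n^\alpha$. We call $\boldsymbol\alpha$ *interior* if it is contained in $(0,1)$.

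It is convenient to track the *position* $y=\log(h(1)/h(2))$, to which the market simply adds $\xi$. Let $\sigma(y)=1/(1+e^{-y})$ and $\sigma_\pm(y)=\sigma(y+c_\pm)$. For interior $\boldsymbol\alpha$ put

$$a_i=\sigma^{-1}(\alpha_i),\qquad L=a_2-a_1,\qquad p=\sigma_+(a_1),\qquad q=\sigma_-(a_2).$$

So $p$ is the buying boundary valued at the ask price, and $q$ is the selling boundary valued at the bid price. They satisfy

$$\int_p^q\frac{dx}{x(1-x)}=L-\kappa. \tag{2}$$

For $p\le q$ define

$$F(p,q)=\int_p^q\Big(\frac1{x(1-x)-(x-p)(q-x)}-\frac1{x(1-x)}\Big)dx. \tag{3}$$

This function increases when $[p,q]$ is enlarged. In these coordinates the optimal interval of a horse race has $p=q$, both equal to the probability that asset 1 wins. The optimal interval of a geometric Brownian market solves $F(p,q)=\kappa$, with $(p+q)/2$ equal to the optimal portfolio without costs (Gerhold et al., 2014, Theorem 2.2, stated there for small costs). We use these two facts only to interpret our results.

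Call a market *regular* if $\mathbf Ee^{\xi}>1$ and $\mathbf Ee^{-\xi}>1$, infinite values being allowed. If $\mathbf Ee^\xi\le1$, Jensen's inequality gives $\mathbf E\log(1-z+ze^\xi)<0$ for every $z\in(0,1]$. Since $w\le1$, holding asset 2 is then growth optimal and no interior interval is. The case $\mathbf Ee^{-\xi}\le1$ is symmetric. Hence *an interior interval can be growth optimal only in a regular market*. In a regular market $\xi$ takes both signs with positive probability.

Let $\mathcal C$ be the set of functions $\phi:\mathbb R\to(0,1)$ such that $\sigma^{-1}\circ\phi$ is non-decreasing and 1-Lipschitz. Write $\bar\phi(y)=\mathbf E\phi(y+\xi)$. We call $\phi\in\mathcal C$ a *shadow portfolio* for the interior interval $\boldsymbol\alpha$ if

$$\phi=\sigma_+\ \text{on }(-\infty,a_1],\qquad \phi=\bar\phi\ \text{on }[a_1,a_2],\qquad \phi=\sigma_-\ \text{on }[a_2,\infty). \tag{4}$$

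This forces $a_1<a_2$. The next two lemmas are the dynamic programming facts that we need. We prove them because we need uniqueness without any assumption on the support of $\xi$.

**Lemma 1** *(a) If $\xi$ is not constant and $\phi\in\mathcal C$, then $\bar\phi\in\mathcal C$ and $\sigma^{-1}(\bar\phi(y))-y$ is strictly decreasing.*

*(b) In a regular market some interior interval has a shadow portfolio.*

**Proof:** (a) Clearly $\bar\phi$ is non-decreasing. For $t>0$ the map $M(x)=\sigma(\sigma^{-1}(x)+t)$ is increasing and strictly concave. Hence

$$\bar\phi(y+t)\le\mathbf EM(\phi(y+\xi))\le M(\bar\phi(y)).$$

Suppose both are equalities. Then there are a constant $x$ and two values $\xi_1<\xi_2$ with $\phi(y+\xi_j)=x$ and $\phi(y+\xi_j+t)=M(x)$. So $\sigma^{-1}\circ\phi$ has slope one on $[y+\xi_1,y+\xi_1+t]$. This gives $\phi(y+\xi_2)>x$, a contradiction.

(b) Start from $\sigma_-$ and iterate the map $\phi\mapsto\min\{\sigma_+,\max\{\sigma_-,\bar\phi\}\}$. The iterates lie in $\mathcal C$ and increase to a fixed point $\phi\in\mathcal C$. Since $\sigma^{-1}(\phi(y))-y$ is bounded and monotone, $e^{-y}\phi(y)$ has a finite positive limit as $y\to-\infty$. By Fatou's lemma,

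$$\liminf_{y\to-\infty}\bar\phi(y)/\phi(y)\ge\mathbf Ee^\xi>1.$$

Therefore $\bar\phi>\phi$, and hence $\bar\phi>\sigma_+$, near $-\infty$. The same argument for $1-\phi$ gives $\bar\phi<\sigma_-$ near $+\infty$. By (a), $\sigma^{-1}(\bar\phi(y))-y$ crosses $c_+$ and $c_-$ at unique points $a_1<a_2$, and (4) follows. ■

**Lemma 2** *Suppose $\xi$ takes both signs and $\phi$ is a shadow portfolio for $\boldsymbol\alpha$. Then $\boldsymbol\alpha$ is growth optimal and no other interval is. More precisely, let $g$ be the optimal growth rate. For each $r>0$ there is $\epsilon>0$ such that*

$$\mathbf E\big(\log S^\theta_n-n(g-\epsilon)\big)^+=o(n) \tag{5}$$

*for every $\boldsymbol\theta\in\mathcal I$ whose end-points $a_i'=\sigma^{-1}(\theta_i)\in[-\infty,\infty]$ satisfy $\max_i|a_i'-a_i|\ge r$.*

**Proof:** By Lemma 1(a) and (4), $\sigma_-<\phi<\sigma_+$ on $(a_1,a_2)$. For the same reason $\bar\phi>\phi$ to the left of $a_1$ and $\bar\phi<\phi$ to the right of $a_2$. Define

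$$v(y)=\int_0^y\phi,\qquad \Psi(\mathbf h)=\log h(2)+v(y),\qquad G(y)=\mathbf E[\log X(2)+v(y+\xi)-v(y)].$$

The difference between $\Psi$ and log wealth is a function of $y$ with integrable derivative $\phi-\sigma$. It is therefore bounded, and $\Psi$ and $G$ extend by continuity to $y=\pm\infty$. Since $G'=\bar\phi-\phi$, the function $G$ increases strictly up to $a_1$, equals a constant $g$ on $[a_1,a_2]$, and then decreases strictly.

By the two conservation laws, a trade from $y$ to $y'$ lowers $\Psi$ by $\int_y^{y'}(\sigma_+-\phi)$ if $y'\ge y$, and by $\int_{y'}^y(\phi-\sigma_-)$ if $y'\le y$. Let the *loss* $\Lambda_k\ge0$ in period $k$ be this amount plus $g-G(y')$. For every policy,

$$\Psi(\mathbf h_{n+1})=\Psi(\mathbf h_1)+ng-\sum_{k=1}^n\Lambda_k+Z_n, \tag{6}$$

where $Z_n$ is a mean zero martingale. Its increments are bounded by $|\log X_k(2)|+|\xi_k|$ plus a constant. They are thus uniformly integrable, and $\mathbf E|Z_n|=o(n)$. The policy $\boldsymbol\alpha$ has no losses, so it is growth optimal with rate $g$.

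To prove (5), assume $|a_2'-a_2|\ge r$; the other case is symmetric. Choose $s>0$ with $\mathbf P(\xi\ge s)>0$, and $N$ with $(N-1)s>L+2r$. Consider a block of $N+1$ periods whose first $N$ moves are all at least $s$.

If some post-trade position of $\boldsymbol\theta$ in the block lies outside $(a_1-r,a_2+r)$, the loss is at least $g-\max\{G(a_1-r),G(a_2+r)\}>0$. Otherwise the post-trade position equals $a_2'$ after $N-1$ moves, so $a_2'\in[a_1-r,a_2-r]$. The next move then forces a sale with loss at least $\int_{a_2'}^{a_2'+s}(\phi-\sigma_-)$, which has a positive minimum over this range of $a_2'$.

Thus each such block costs a positive amount that does not depend on $\boldsymbol\theta$. Now (5) follows from (6) and the law of large numbers for disjoint blocks. ■

## 3 Growth optimal intervals in two asset markets

In Lemmas 3–5, $\xi$ takes both signs and $\phi$ is a shadow portfolio for $\boldsymbol\alpha$.

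Let $\ell$ be an affine function that is positive on $[0,1]$, and let $H$ be a primitive of $1/\ell$ on $\{\ell>0\}$. Denote by $A_D$ the flow of $\dot x=\ell(x)$ at time $D$. This map is *affine*, and $H(A_D(x))=H(x)+D$. Consequently

$$H(x')-H(x)-D\quad\text{has the same sign as}\quad x'-A_D(x). \tag{7}$$

**Lemma 3** *Let $f=H\circ\phi$, let $y,y'\in[a_1,a_2]$, and put $D=f(y')-f(y)$. If $f(y'+\xi)-f(y+\xi)$ is almost surely at least $D$, or almost surely at most $D$, then it equals $D$ almost surely.*

**Proof:** By (7), $\phi(y'+\xi)-A_D(\phi(y+\xi))$ does not change sign. By (4), its mean is $\phi(y')-A_D(\phi(y))=0$. So it vanishes almost surely. ■

We apply Lemma 3 to chords of the parabola $x(1-x)$. For $\delta\ge0$ put $p_\delta=\sigma_+(a_1-\delta)$, $q_\delta=\sigma_-(a_2+\delta)$ and

$$\ell_\delta(x)=x(1-x)-(x-p_\delta)(q_\delta-x)=p_\delta q_\delta(1-x)+(1-p_\delta)(1-q_\delta)x. \tag{8}$$

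**Lemma 4** *We have $p<q$ and $F(p,q)<\kappa$.*

**Proof:** By (4), $q-p=\mathbf E[\phi(a_2+\xi)-\phi(a_1+\xi)]$. The integrand is non-negative, and it is positive when $\xi>0$. So $p<q$.

Take $\ell=\ell_0$ and put $u(y)=f(y)-y$. Outside $[a_1,a_2]$ we have $\phi\notin[p,q]$, and therefore $f'=\phi(1-\phi)/\ell_0(\phi)<1$. Thus $u$ is strictly decreasing on both half-lines.

Suppose $u(a_2)\ge u(a_1)$. Then the maximum $K\ge0$ of $u(y')-u(y)$ over $a_1\le y\le y'\le a_2$ is attained on a segment $[y,y']$ of positive length. Take the rightmost maximizing segment of that length. Any segment of positive length that is not contained in $[a_1,a_2]$ has increment strictly below $K$, because its outer parts contribute negatively. So all translates of $[y,y']$ have increment at most $K$.

By Lemma 3, the translate by $\xi$ almost surely has increment $K$, and hence lies in $[a_1,a_2]$. Since $\mathbf P(\xi>0)>0$, this contradicts the choice of $[y,y']$. Therefore $u(a_2)<u(a_1)$, that is, $\int_p^qdx/\ell_0<L$. By (2) this is $F(p,q)<\kappa$. ■

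The lower bound needs one more function. For any interior interval with $p<q$ and any $\delta>0$, take $\ell=\ell_\delta$ and define

$$\tau(t)=\int_0^t\frac{e^s\,ds}{(1-p_\delta+p_\delta e^s)\,(q_\delta+(1-q_\delta)e^s)},\qquad 0\le t\le\delta .$$

Substitution in (8) shows that $x(1-x)/\ell_\delta(x)=\tau'(t)$ at *both* of the points

$$x_1=\sigma_+(a_1-\delta+t)=\frac{p_\delta e^t}{1-p_\delta+p_\delta e^t},\qquad x_2=\sigma_-(a_2+\delta-t)=\frac{q_\delta}{q_\delta+(1-q_\delta)e^t}.$$

Integration gives

$$H(\sigma_+(a_1-\delta+t))-H(p_\delta)=\tau(t)=H(q_\delta)-H(\sigma_-(a_2+\delta-t)). \tag{9}$$

Also $(\log\tau')'=x_2-x_1\ge q-p>0$, so $\tau$ is strictly convex on $[0,\delta]$. Write $L=m\delta+t_0$, with $m$ an integer and $0\le t_0<\delta$, and define

$$\Gamma_\alpha(\delta)=\int_p^q\frac{dx}{\ell_\delta(x)}-m\tau(\delta)-\tau(t_0),\qquad \rho_\alpha(\delta)=\frac{q-p_\delta}{(q-p_\delta)+(q_\delta-p)}. \tag{10}$$

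All these integrals are elementary. By (9), the affine map $A=A_{\tau(\delta)}$ sends $p_\delta$ to $p$ and $q$ to $q_\delta$. Its slope is therefore $\vartheta=(1-\rho_\alpha(\delta))/\rho_\alpha(\delta)$.

**Lemma 5** *Suppose $|\xi|\le\delta$ almost surely.*

*(a) $\Gamma_\alpha(\delta)\ge0$.*

*(b) If $\Gamma_\alpha(\delta)=0$, then $\xi\in\{-\delta,0,\delta\}$ almost surely.*

*(c) If the market is binomial with parameters $(\delta,\rho)$, then $\Gamma_\alpha(\delta)=0$ and $\rho=\rho_\alpha(\delta)$.*

**Proof:** A *window* is a segment $[y,y']\subseteq[a_1-\delta,a_2+\delta]$ of length at most $\delta$. Its *excess* is

$$\Delta[y,y']=f(y')-f(y)-\tau(y'-y).$$

Equation (9) and the strict convexity of $\tau$ give two facts. Their mirror images hold at $a_1$.

(i) Let a window of length $t>0$ lie in $[a_2,a_2+\delta]$ and end at $a_2+\delta-s$. Its excess is $\tau(s+t)-\tau(s)-\tau(t)\ge0$, with equality only if $s=0$.

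(ii) If $s,t>0$ and $s+t\le\delta$, then

$$\Delta[a_2-t,a_2+s]-\Delta[a_2-t,a_2]=\big(\tau(\delta)-\tau(\delta-s)\big)-\big(\tau(t+s)-\tau(t)\big)\ge0,$$

with equality exactly when $s+t=\delta$.

(a) Suppose the minimum excess is negative. Among the shortest minimizing windows take the rightmost. By (ii), neither $a_1$ nor $a_2$ is interior to it. By (i), it then lies in $[a_1,a_2]$. Its translate by $\xi$ is a window, so by Lemma 3 that translate is almost surely a minimizer. This contradicts $\mathbf P(\xi>0)>0$. Hence every excess is non-negative.

Now tile $[a_1,a_2]$, in any order, by $m$ windows of length $\delta$ and one of length $t_0$. Their excesses add up to $\Gamma_\alpha(\delta)$.

(b) If $\Gamma_\alpha(\delta)=0$, some window $[a_2-t,a_2]\subseteq[a_1,a_2]$ with $0<t\le\delta$ has zero excess. By Lemma 3, so does its translate by $\xi$, almost surely. If $t<\delta$, then (i) and (ii) show that a translate by $s\in(0,\delta)$ has positive excess. Hence $\mathbf P(0<\xi<\delta)=0$.

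If $t=\delta$ and this probability were positive, some translate by $s\in(0,\delta)$ would have zero excess. By (ii), so would $[a_2-(\delta-s),a_2]$, and the previous case gives a contradiction. Symmetrically, $\mathbf P(-\delta<\xi<0)=0$.

(c) Put $B(y)=\phi(y+\delta)-A(\phi(y))$ for $y\in[a_1-\delta,a_2]$. By (7), $B(y)$ has the sign of $\Delta[y,y+\delta]$. So $B\ge0$ and $B(a_1-\delta)=B(a_2)=0$. For $y\in[a_1,a_2]$, the equation $\phi=\bar\phi$ reads

$$\phi(y+\delta)-\phi(y)=\frac{1-\rho}{\rho}\big(\phi(y)-\phi(y-\delta)\big). \tag{11}$$

Therefore

$$B(y)-B(y-\delta)=\Big(\frac{1-\rho}\rho-\vartheta\Big)\big(\phi(y)-\phi(y-\delta)\big).$$

The last factor is positive at $a_1$ and, by (11), at $a_2$. The left side is non-negative at $a_1$ and non-positive at $a_2$. Hence $(1-\rho)/\rho=\vartheta$, that is, $\rho=\rho_\alpha(\delta)$.

It follows that $B(a_1+k\delta)=0$ for $0\le k\le m$, so the windows $[a_1+k\delta,a_1+(k+1)\delta]$ have zero excess. If $t_0>0$, the last of them has the same excess as $[a_2-t_0,a_2]$, by (ii). Thus $\Gamma_\alpha(\delta)=0$. ■

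The final lemma goes from the interval back to a market.

**Lemma 6** *Let $\boldsymbol\alpha$ be interior with $p<q$, and suppose $\Gamma_\alpha(\delta)=0$. Then $\boldsymbol\alpha$ has a shadow portfolio in the binomial market with parameters $(\delta,\rho_\alpha(\delta))$.*

**Proof:** Set $\phi=\sigma_+$ on $(-\infty,a_1]$ and $\phi=\sigma_-$ on $[a_2,\infty)$. Define $\phi$ on $(a_1,a_2)$ by requiring (11) there. On each coset of $\delta\mathbb Z$ this is a finite gambler's ruin problem, which has a unique solution.

We first check (11) at $a_1$. The sequence $x_k=A^k(p)$ satisfies the recurrence in (11), with $x_{-1}=p_\delta$ and $x_0=p$. Since $\Gamma_\alpha(\delta)=0$,

$$H(x_{m+1})=H(p)+(m+1)\tau(\delta)=H(q)+\tau(\delta)-\tau(t_0).$$

By (9), this means $x_{m+1}=\sigma_-(a_1+(m+1)\delta)$. If $t_0=0$, we also have $x_m=q$. Uniqueness now gives $\phi(a_1+k\delta)=x_k$ for $-1\le k\le m+1$, so (11) holds at $a_1$. The sequence $A^{-k}(q)$ gives (11) at $a_2$ in the same way. This proves (4).

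It remains to show that $\phi\in\mathcal C$. The cosets of $a_1$ and $a_2$ cut the line into closed cells. For a cell $J\subseteq[a_1,a_2]$, let $i,j\ge1$ be minimal with $J-i\delta\subset(-\infty,a_1]$ and $J+j\delta\subset[a_2,\infty)$. Since (11) holds on the closed interval $[a_1,a_2]$, there is a constant $\omega\in(0,1)$ with

$$\phi(y)=\omega\,\sigma_+(y-i\delta)+(1-\omega)\,\sigma_-(y+j\delta)\qquad\text{for all }y\in J.$$

So $\phi$ is continuous. Since $\sigma'=\sigma(1-\sigma)$ and $x(1-x)$ is concave, $0<\phi'\le\phi(1-\phi)$ inside every cell. Hence $\phi\in\mathcal C$. ■

The lemmas combine into the main result. Define

$$\mathcal J=\{\boldsymbol\alpha\text{ interior}:\ p<q,\ F(p,q)<\kappa\}.$$

**Theorem 1** *Let markets satisfy Assumption 1, and let $\boldsymbol\alpha$ be an interior interval.*

*(a) $\boldsymbol\alpha$ is growth optimal in some market if and only if $\boldsymbol\alpha\in\mathcal J$.*

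*(b) If $\boldsymbol\alpha\in\mathcal J$, then $\Gamma_\alpha$ has exactly one zero $\delta_\alpha>0$. The interval is growth optimal in exactly one binomial market, namely the one with parameters $(\delta_\alpha,\rho_\alpha(\delta_\alpha))$.*

*(c) For $\delta>0$, $\boldsymbol\alpha$ is growth optimal in some market with $|\xi|\le\delta$ if and only if $\boldsymbol\alpha\in\mathcal J$ and $\Gamma_\alpha(\delta)\ge0$. The last inequality is equivalent to $\delta_\alpha\le\delta$.*

**Remark 1** *By Lemmas 1 and 2, every regular market has exactly one optimal interval. Part (b) therefore says that every regular market is traded optimally in the same way as exactly one binomial market. The equations $\Gamma_\alpha(\delta)=0$ and $\rho_\alpha(\delta)=\rho$, with $p<q$, solve the regular binomial market for all costs. Bayer and Veliyev (2014) treat the case $t_0=0$.*

**Proof:** Suppose $\boldsymbol\alpha$ is growth optimal in some market. That market is regular, and Lemmas 1 and 2 show that $\boldsymbol\alpha$ itself has a shadow portfolio. So Lemmas 4 and 5 apply. In particular $\boldsymbol\alpha\in\mathcal J$.

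Conversely, let $\boldsymbol\alpha\in\mathcal J$. The function $\Gamma_\alpha$ is continuous on $(0,\infty)$, including at the points where $m$ jumps. Since $e^{-\delta}\le\tau'\le e^\delta$,

$$\lim_{\delta\to0}\Gamma_\alpha(\delta)=\int_p^q\frac{dx}{\ell_0(x)}-L=F(p,q)-\kappa<0.$$

For $\delta>L$ we have $m=0$ and $\tau(t_0)\le e^L$, while $\ell_\delta\to0$ uniformly on $[0,1]$ as $\delta\to\infty$. So $\Gamma_\alpha(\delta)\to\infty$, and $\Gamma_\alpha$ has a zero.

Let $\delta_\alpha$ be any zero. By Lemmas 6 and 2, $\boldsymbol\alpha$ is growth optimal in a binomial market with step $\delta_\alpha$. This proves (a). Applying Lemma 5(a) and (b) to this market gives $\Gamma_\alpha(\delta)>0$ for all $\delta>\delta_\alpha$. Hence the zero is unique, and $\Gamma_\alpha<0$ on $(0,\delta_\alpha)$. Lemma 5(c) now gives the uniqueness in (b). In (c), necessity is Lemma 5(a), and sufficiency follows from (b). ■

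**Corollary 1** *Let the interior interval $\boldsymbol\alpha$ be growth optimal in some market, and put $\bar x=(p+q)/2$. Then*

$$\frac{q-p}2<\Big(\frac34\,\bar x^2(1-\bar x)^2\,\kappa\Big)^{1/3}\qquad\text{and}\qquad \alpha_2-\alpha_1<\Big(\frac{3\kappa}8\Big)^{1/3}+\frac\kappa4. \tag{12}$$

**Remark 2** *The first bound is the leading term of the Brownian small cost expansion (Gerhold et al., 2014, equation (2.9)). Here it holds for all costs and distributions, with no error term. For example, if $\lambda_1=\lambda_2=0.001$, no interior interval of width $0.116$ or more is ever optimal.*

**Proof:** The integrand in (3) is at least $(x-p)(q-x)/(x(1-x))^2$. The numerator is symmetric about $\bar x$ and has integral $(q-p)^3/6$. Since $(x(1-x))^{-2}$ is convex, Jensen's inequality gives

$$\kappa>F(p,q)\ge\frac{(q-p)^3}{6\,\bar x^2(1-\bar x)^2}.$$

For the second bound, use $\bar x(1-\bar x)\le\frac14$ and note that $\sigma'\le\frac14$ implies $\alpha_2-\alpha_1\le q-p+\kappa/4$. ■

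We return to universal investment. For a probability measure $\nu$ on $\mathcal I$, let $\widehat S_n=\int S_n^\theta\,\nu(d\boldsymbol\theta)$ be the wealth obtained by dividing the initial dollar according to $\nu$. Call $\nu$ *universal for IID markets* if $\liminf_n\frac1n\mathbf E\log\widehat S_n$ is at least the optimal growth rate in every market. Iyengar (2005) takes $\nu$ to be uniform.

**Corollary 2** *The measure $\nu$ is universal for IID markets if and only if its support contains $\mathcal J$.*

**Proof:** We first compare two interval policies. Suppose that, for some $\beta>0$,

$$\theta_i\ge e^{-\beta}\alpha_i,\qquad 1-\theta_i\ge e^{-\beta}(1-\alpha_i),\qquad i=1,2. \tag{13}$$

Let $T_\theta$ map holdings before a trade of $\boldsymbol\theta$ to holdings after it. This map is continuous and piecewise linear. Each piece is the identity, or a fixed non-negative vector times $e^{c_\pm}h(1)+h(2)$. So $T_\theta$ is homogeneous and preserves the coordinatewise order.

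From a common opening portfolio, the post-trade portfolios of the two policies satisfy the inequalities (13), and so differ by at most $\beta$. By (1), $\log w$ is Lipschitz. Hence $T_\theta\mathbf h\ge e^{-C\beta}T_\alpha\mathbf h$, where $C$ depends only on the costs. By induction, on every price sequence,

$$S_n^\theta\ge e^{-C\beta n}S_n^\alpha. \tag{14}$$

Suppose the support contains $\mathcal J$. It then contains the limit points $[0,0]$ and $[1,1]$, which are the policies that hold a single asset. So in every market it contains a growth optimal $\boldsymbol\alpha$. For each $\beta$, (13) holds on a neighborhood of $\boldsymbol\alpha$, which has positive mass. By (14) the mixture is within $C\beta$ of the optimal rate, and $\beta$ is arbitrary.

Conversely, suppose the support misses some $\boldsymbol\alpha\in\mathcal J$, and take the binomial market in which $\boldsymbol\alpha$ is optimal. There is $r>0$ such that $\max_i|a_i'-a_i|\ge2r$ throughout the support. Let $\epsilon$ be given by Lemma 2.

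Round each $a_i'$ to the nearest point of $\beta\mathbb Z\cap[-1/\beta,1/\beta]$, breaking ties downward. For small $\beta$, the rounded interval is at distance at least $r$ from $\boldsymbol\alpha$ and satisfies (13) relative to the original interval. By (14), $\widehat S_n\le e^{C\beta n}\max_jS_n^{\theta^{(j)}}$ for finitely many intervals $\boldsymbol\theta^{(j)}$ that satisfy (5). The mixture thus grows at rate at most $g-\epsilon+C\beta$, which is less than $g$ for small $\beta$. ■

## 4 Power utility

Fix a risk aversion $\gamma>0$ with $\gamma\ne1$, and put $\eta=1-\gamma$. Call a policy *$\gamma$-optimal* if it maximizes $\liminf_n\frac1{n\eta}\log\mathbf ES_n^\eta$. For $p<q$ let

$$R_{p,q}(x)=x(1-x)-\gamma(x-p)(q-x),\qquad F_\gamma(p,q)=\int_p^q\Big(\frac1{R_{p,q}(x)}-\frac1{x(1-x)}\Big)dx.$$

Set $F_\gamma=\infty$ if $R_{p,q}$ has a zero in $[p,q]$, and $F_\gamma=0$ if $p\ge q$. The equation $F_\gamma(p,q)=\kappa$ is the integrated form of the Riccati boundary problem that Gerhold et al. (2014) obtain for the Brownian market.

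**Theorem 2** *Suppose Assumption 1 holds and $\log X(1)$ and $\log X(2)$ are bounded.*

*(a) Every $\gamma$-optimal interior interval satisfies $F_\gamma(p,q)\le\kappa$. In particular, $\gamma(q-p)^3\le6\kappa\,\bar x^2(1-\bar x)^2$.*

*(b) If there is such an interval and $|\xi|\le\delta$, then there is a largest one, and it satisfies $F_\gamma(p_\delta,q_\delta)\ge\kappa$.*

**Remark 3** *By (a), an observed interval with $p<q$ bounds the investor's risk aversion from above, whichever such market the investor believes in. By (b), the bound is accurate to within one price move at each end.*

**Proof:** Suppose some interior interval is $\gamma$-optimal. If $\mathbf E[X(2)^\eta(e^\xi-1)]\le0$, apply the power mean inequality under the law tilted by $X(2)^\eta$. It shows that every $z>0$ has a smaller one-period certainty equivalent than $z=0$, so that holding asset 2 beats every interior interval. By this and symmetry,

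$$\mathbf E[X(2)^\eta(e^\xi-1)]>0,\qquad \mathbf E[X(1)^\eta(e^{-\xi}-1)]>0. \tag{15}$$

In particular $\xi$ takes both signs.

*A fixed point.* As in Jelito and Stettner (2026), we use a Schauder argument. Consider $\phi(y)=\sigma(y+u(y))$, where $u:\mathbb R\to[c_-,c_+]$ is non-increasing and $\gamma$-Lipschitz. These functions $u$ form a convex set that is compact under locally uniform convergence. Put $v(y)=\int_0^y\phi$. Let $\mathbf E_y$ denote expectation under the law tilted by $X(2)^\eta e^{\eta v(y+\xi)}$, and redefine $\bar\phi(y)=\mathbf E_y\phi(y+\xi)$. With $\psi=\phi'+\eta\phi^2$, differentiation gives

$$\bar\phi'(y)+\eta\bar\phi(y)^2=\mathbf E_y\psi(y+\xi)\quad\text{for almost every }y. \tag{16}$$

The condition $-\gamma\le u'\le0$ is equivalent to $\eta\phi\le\psi\le\phi-\gamma\phi^2$, which defines a convex set of pairs $(\phi,\psi)$. By (16), $\bar u(y)=\sigma^{-1}(\bar\phi(y))-y$ also satisfies $-\gamma\le\bar u'\le0$. Truncating $\bar u$ to $[c_-,c_+]$ defines a continuous self-map, which has a fixed point by the Schauder–Tychonoff theorem.

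The normalized tilt tends to that by $X(2)^\eta$ as $y\to-\infty$, and to that by $X(1)^\eta$ as $y\to\infty$. By (15) and the argument of Lemma 1(b), the set $\{c_-\le\bar u\le c_+\}$ is a compact interval $[a_1,a_2]$. Then (4) holds, with $\bar\phi>\phi$ to its left and $\bar\phi<\phi$ to its right.

*Verification.* Put

$$G(y)=\frac1\eta\log\mathbf E\big[X(2)^\eta e^{\eta(v(y+\xi)-v(y))}\big],$$

so that again $G'=\bar\phi-\phi$. Define $\Psi$, $g$ and $\Lambda_k$ as in Lemma 2. For every policy,

$$\frac1\eta\log\mathbf Ee^{\eta\Psi(\mathbf h_{n+1})}=\Psi(\mathbf h_1)+ng+\frac1\eta\log\widehat{\mathbf E}\,e^{-\eta(\Lambda_1+\dots+\Lambda_n)}.$$

Under $\widehat{\mathbf E}$, each return has the tilted law at the current post-trade position. The last term is non-positive and vanishes for the policy $[a_1,a_2]$, which is therefore $\gamma$-optimal.

An interior interval not contained in $[a_1,a_2]$ has an end-point at which $G<g$. A sufficiently long run of moves in one direction, each of at least a fixed size, takes the position to that end-point. The tilted densities are bounded below, so the conditional probability of such a run is bounded below. Conditioning on successive blocks shows that the last term is at most $-\epsilon n$ for some $\epsilon>0$ and all large $n$. Hence $[a_1,a_2]$ contains every $\gamma$-optimal interior interval. Since $F_\gamma$ is monotone under inclusion, it suffices to prove both bounds for $[a_1,a_2]$.

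*Part (a).* We may assume $p<q$. Put $D=\phi'-R_{p,q}(\phi)$. Since $\eta x^2+R_{p,q}(x)$ is affine in $x$, (4) and (16) give $D(y)=\mathbf E_yD(y+\xi)$ almost everywhere on $[a_1,a_2]$. Outside this interval, $D=\gamma(\phi-p)(q-\phi)\le0$.

The Markov chain with transitions $\mathbf E_y$ leaves $[a_1,a_2]$ almost surely. By Fubini's theorem, it avoids any given null set from almost every starting point. Since $D$ is bounded, optional stopping gives $D\le0$ almost everywhere. By comparison, the solution of $\dot x=R_{p,q}(x)$ passes from $p$ to $q$ in time at most $L$. With (2), this gives $F_\gamma(p,q)\le\kappa$. The cubic bound follows as in Corollary 1.

*Part (b).* When the chain exits, $\phi$ takes a value in $[p_\delta,p)\cup(q,q_\delta]$. Both $p=\phi(a_1)$ and $q=\phi(a_2)$ are averages of such values, so $p\le q_\delta$ and $p_\delta\le q$. All these values therefore lie in $[p_\delta,q_\delta]$.

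Hence $\phi'-R_{p_\delta,q_\delta}(\phi)$ is non-negative on $[a_1-\delta,a_1)\cup(a_2,a_2+\delta]$. By optional stopping, it is non-negative almost everywhere on $[a_1,a_2]$ as well. So the solution of $\dot x=R_{p_\delta,q_\delta}(x)$ needs time at least $L+2\delta$ to pass from $p_\delta$ to $q_\delta$. Since $\sigma^{-1}(q_\delta)-\sigma^{-1}(p_\delta)=L+2\delta-\kappa$, this is $F_\gamma(p_\delta,q_\delta)\ge\kappa$. ■

## 5 Conclusion

With proportional costs, the IID hypothesis alone restricts how a growth optimal investor trades. The interior intervals that can be optimal fill the open region between the horse race and Brownian solutions, and the regular binomial markets parametrize this region exactly once. Its closure is the smallest support on which a mixture of interval policies can be universal for IID markets.

Three questions remain open. Theorem 1(c) treats symmetric bounds on $\xi$, and we do not know the extremal market when the upper and lower bounds differ in size. For power utility we have proved the Brownian bound, but not a full description of the optimal intervals. Finally, the two-point argument is one-dimensional, and we do not know whether Brownian markets are extremal in any sense for three or more assets.
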